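\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{A short proof of branch-contrast inconsistency for graph-regularized RNA velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing RNA-velocity estimates over a cell-state graph can erase the difference between two daughter lineages. Meng and Wang proved that, in an exact quotient model, persistent cross-branch conductance keeps the branch-contrast error bounded away from zero. We give a proof of a few lines, with the same constant. The vector that measures the contrast is itself an eigenvector of the Laplacian, so multiplying the regularization equation by this vector yields the attenuation factor without solving the equation. The identity holds for every realization of the noise, and the true velocity need not be block-constant. We also shorten the proof of the companion theorem on cross-branch connectivity. Finally, for branchwise constant velocities and decaying kernels, a separate elementary argument determines the order of the local bias on the full random proximity graph, with no quotient assumption.
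\end{abstract}

\section{Introduction}

RNA velocity assigns a direction of transcriptional change to each cell in a single-cell experiment \cite{lamanno,bergen}. The estimates are noisy and are commonly averaged over similar cells. Laplacian regularization is a tractable model of this step. It can be minimax optimal for smooth signals \cite{green}, but it has known limitations for signals of bounded variation \cite{sadhanala}, and graph Laplacians behave differently near intersections of manifolds than at interior points \cite{belkin}.

Meng and Wang \cite{mw} studied this estimator near a developmental bifurcation. Their main asymptotic result has a geometric part and a statistical part. The first states that cross-branch edges carry a positive fraction of the local weight of a proximity graph \cite[Theorem~6]{mw}. The second, their inconsistency theorem, bounds the expected branch-contrast loss from below in an exact quotient model \cite[Theorem~7]{mw}. The only earlier proof of the latter that we know is theirs \cite[Appendix~C]{mw}. It forms a $2\times2$ quotient Laplacian, checks that its resolvent exists, intertwines that resolvent with the full one, extracts the contrast from the reduced system, and transfers the answer back through lifting and averaging operators.

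We replace all of these steps by one inner product. The loss depends on the estimator only through a linear functional, the difference of two block means, and the vector representing this functional is a Laplacian eigenvector. It is therefore unnecessary to describe the estimator or its mean, and the assumption of a block-constant signal can be dropped. Theorems~\ref{thm:attenuation} and~\ref{thm:main} below contain the entire proof of inconsistency. Its last step, Jensen's inequality followed by a sum over bins, is the same as in \cite{mw}. For the geometric part (Theorem~\ref{thm:connectivity}) we keep the pair-counting strategy of \cite[Appendix~B]{mw}, but need only the triangle inequality and Chebyshev's inequality.

The linear algebra has clear precedents. The quotient condition says that the two blocks form an almost equitable, or external equitable, partition. Laplacian eigenvectors associated with such partitions were studied by Cardoso, Delorme, and Rama \cite{cardoso}. O'Clery et al.\ \cite{oclery} showed that block averages obey closed equations under consensus dynamics, whatever the initial state; see also \cite[Eqs.~(6) and~(11)]{schaub}. Our attenuation identity is a two-block, resolvent version of that principle, and we prove it directly.

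Meng and Wang leave open the passage from the quotient model to the full random graph. As a supplement, we carry it out for branchwise constant velocities and kernels with a nonincreasing integrable envelope (Theorem~\ref{thm:full}). This extension is not used in the proofs of their theorems.

\section{Mathematical models}

We recall the setting of \cite{mw}. Velocity fields are matrices with one row per cell, row vectors are identified with elements of $\R^q$, and $\|\cdot\|_2$ is the Euclidean norm.

\subsection{Graph-regularized velocity estimator}

Consider a finite graph with symmetric weights $w_{ij}\ge0$, where $w_{ii}=0$, and degrees $d_i=\sum_jw_{ij}$. Its Laplacian $L=\operatorname{diag}(d_i)-(w_{ij})$ is symmetric and positive semidefinite. Given an initial estimate $\widehat V^{(0)}$ and a parameter $\rho\ge0$, the regularized estimate $\widehat V_\rho$ is the unique solution of
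\begin{equation}
(I+\rho L)\widehat V_\rho=\widehat V^{(0)}.
\label{eq:estimator}
\end{equation}
The observation model is
\begin{equation}
\widehat V^{(0)}=V^\star+\Xi,\qquad \E[\Xi]=0,
\label{eq:observation}
\end{equation}
where $V^\star$ is the true velocity. Expectations of estimators and losses are taken over the noise alone, with the cells, labels, graph, bins, and loss weights held fixed.

\subsection{Branch contrast and the quotient condition}

Suppose that the vertices are split into two nonempty blocks, with sizes $n_+,n_-$ and indicator vectors $\one_+,\one_-$. The branch contrast of a field $V$ is the difference of its block means,
\begin{equation}
\Delta(V)=z^\top V,\qquad z=\frac{\one_+}{n_+}-\frac{\one_-}{n_-}.
\label{eq:contrast}
\end{equation}
Let $\beta$ be the total weight of the edges between the blocks. The effective conductance is $c=\beta(n_+^{-1}+n_-^{-1})$. The \emph{quotient condition} is
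\begin{equation}
L\one_+=\beta z,\qquad L\one_-=-\beta z.
\label{eq:quotient}
\end{equation}
These two equations are exactly the two columns of the intertwining hypothesis in \cite{mw}, namely
\[
LJ=J\begin{bmatrix}\beta/n_+&-\beta/n_+\\-\beta/n_-&\beta/n_-\end{bmatrix},
\qquad J=[\,\one_+\ \ \one_-\,].
\]
They say that all cells in a block send the same total weight to the other block.

\subsection{Proximity graph near a bifurcation}
\label{subsec:geometry}

The daughter branches are the segments
\[
\gamma_{\pm,N}(s)=(s,\ \pm\varepsilon_N+\theta_\pm s,\ 0,\ldots,0)\in\R^p,
\qquad s\in[0,\ell],
\]
where $\varepsilon_N\ge0$ and $\theta_+\ne\theta_-$. The cell states are $X_i=\gamma_{B_i,N}(S_i)$ for $i=1,\ldots,N$, with independent pairs $(B_i,S_i)$. The label $B_i$ equals $b\in\{+,-\}$ with probability $\pi_b>0$, and given this label, $S_i$ has density $f_b$. On some interval $[0,s_0]$ with $s_0>0$, both densities satisfy $0<f_{\min}\le f_b\le f_{\max}<\infty$.

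For a bandwidth $h_N>0$, distinct cells are joined with weight $w_{ij}=K(\|X_i-X_j\|_2/h_N)$. The kernel satisfies $0\le K\le K_{\max}<\infty$ everywhere and $K\ge k_0>0$ on $[0,1]$. Given $a>0$, we call cell $i$ \emph{local} if $S_i\le ah_N$. We write $Z_b$ for the number of local cells with label $b$. The total weights of unordered local pairs with different labels and with equal labels are $C_N^{\mathrm{cross}}$ and $C_N^{\mathrm{within}}$, respectively.

\section{Results}

\subsection{Branch-contrast attenuation from one eigenvector}

We begin with a deterministic identity, valid for an arbitrary input field.

\begin{theorem}[Pathwise attenuation]
\label{thm:attenuation}
Under the quotient condition, for every $\widehat V^{(0)}$ and every $\rho\ge0$,
\[
\Delta(\widehat V_\rho)=\frac{\Delta(\widehat V^{(0)})}{1+\rho c}.
\]
\end{theorem}

\begin{proof}
Eqs.~\eqref{eq:contrast} and~\eqref{eq:quotient} give $Lz=\beta z/n_++\beta z/n_-=cz$. Since $L$ is symmetric, multiplying Eq.~\eqref{eq:estimator} on the left by $z^\top$ gives $(1+\rho c)\,z^\top\widehat V_\rho=z^\top\widehat V^{(0)}$.
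\end{proof}

Thus the contrasts of the signal and of the noise shrink by the same factor. The quotient condition holds in particular when all cross-block weights equal $\beta/(n_+n_-)$. Taking expectations in that case recovers the attenuation formula of \cite[Theorem~4]{mw}.

\subsection{Cross-branch connectivity and nonvanishing error}

We now prove the two parts of the main result of \cite{mw}. The geometric part holds because all local cells fit in a ball of diameter $h_N$.

\begin{theorem}[Persistent connectivity; cf.\ {\cite[Theorem~6]{mw}}]
\label{thm:connectivity}
In the model of Section~\ref{subsec:geometry}, let $h_N\to0$, $Nh_N\to\infty$, and $\varepsilon_N/h_N\to c_\varepsilon\in[0,\frac12)$. Put $T=\max_b(1+\theta_b^2)^{1/2}$, and fix any constants
\[
0<a<\frac{\frac12-c_\varepsilon}{T},
\qquad
0<c_{\mathrm{cross}}<c_*:=\frac{2k_0\pi_+\pi_-f_{\min}^2}{K_{\max}f_{\max}^2}.
\]
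Then
\[
\mathbb P\left[\frac{C_N^{\mathrm{cross}}}{C_N^{\mathrm{within}}+C_N^{\mathrm{cross}}}\ge c_{\mathrm{cross}}\right]\to1.
\]
\end{theorem}

\begin{proof}
For large $N$, every local cell satisfies $\|X_i\|_2\le\varepsilon_N+Tah_N<h_N/2$, so every local pair has weight in $[k_0,K_{\max}]$. The count $Z_b$ is binomial, with mean between $\pi_bf_{\min}aNh_N$ and $\pi_bf_{\max}aNh_N$ and variance at most its mean. By Chebyshev's inequality,
\begin{equation}
\pi_bf_{\min}-o_{\mathbb P}(1)\le\frac{Z_b}{aNh_N}\le\pi_bf_{\max}+o_{\mathbb P}(1).
\label{eq:counts}
\end{equation}
In particular, both counts are positive with probability tending to one, and then
\[
\frac{C_N^{\mathrm{cross}}}{C_N^{\mathrm{within}}+C_N^{\mathrm{cross}}}
\ge\frac{k_0Z_+Z_-}{K_{\max}(Z_++Z_-)^2/2}
\ge c_*-o_{\mathbb P}(1).\qedhere
\]
\end{proof}

For comparison, the constant obtained in \cite[Appendix~B]{mw} is $c_*/16$.

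For the statistical part, the cells are divided into bins $r=1,\ldots,m_N$, each containing cells of both branches. The subgraph induced by bin $r$ is assumed to satisfy the quotient condition, with conductance $c_{r,N}$. Eqs.~\eqref{eq:estimator} and~\eqref{eq:observation} are applied to each such subgraph, with a common parameter $\rho_N\ge0$. Let $\Delta_{r,N}^\star$ and $\widehat\Delta_{r,N}$ be the contrasts of the true and regularized fields in bin $r$. For weights $\omega_{r,N}\ge0$ summing to one, the loss is
\[
\mathcal L_{\mathrm{contrast},N}
=\sum_{r=1}^{m_N}\omega_{r,N}\|\widehat\Delta_{r,N}-\Delta_{r,N}^\star\|_2^2.
\]
This is the setting of \cite[Theorem~7]{mw}, except that the true velocity may vary within each block.

\begin{theorem}[Nonvanishing branch-contrast error; cf.\ {\cite[Theorem~7]{mw}}]
\label{thm:main}
Let $\omega_0,\delta_v,c_0>0$. Suppose that, for all large $N$, some set $\mathcal R_N$ of bins satisfies
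\[
\sum_{r\in\mathcal R_N}\omega_{r,N}\ge\omega_0,
\qquad
\|\Delta_{r,N}^\star\|_2\ge\delta_v
\quad\text{and}\quad
\rho_Nc_{r,N}\ge c_0
\quad(r\in\mathcal R_N).
\]
Then, for all such $N$,
\[
\E[\mathcal L_{\mathrm{contrast},N}]\ge\omega_0\left(\frac{c_0}{1+c_0}\right)^2\delta_v^2>0.
\]
The same bound therefore holds for the lower limit as $N\to\infty$, and mean-square consistency in this loss fails.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:attenuation} and Eq.~\eqref{eq:observation} give $\E[\widehat\Delta_{r,N}]=\Delta_{r,N}^\star/(1+\rho_Nc_{r,N})$. For $r\in\mathcal R_N$, Jensen's inequality and the monotonicity of $x/(1+x)$ give
\[
\E\|\widehat\Delta_{r,N}-\Delta_{r,N}^\star\|_2^2
\ge\left(\frac{\rho_Nc_{r,N}}{1+\rho_Nc_{r,N}}\right)^2\|\Delta_{r,N}^\star\|_2^2
\ge\left(\frac{c_0}{1+c_0}\right)^2\delta_v^2.
\]
Multiply by $\omega_{r,N}$ and sum over $\mathcal R_N$.
\end{proof}

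The quotient condition cannot simply be omitted. Take two blocks of size $n$, a block-constant signal with contrast $\Delta^\star$, no noise, and a graph whose only edge joins the blocks and has weight $n$. For $\rho=1$ we have $\rho c=2$. Only two cells are affected by smoothing, however, and the contrast error is $2\|\Delta^\star\|_2/(1+2n)$, which tends to zero.

\subsection{Branch error on the full proximity graph}

Near a bifurcation, the cross-branch weight cannot concentrate on a few cells in this way, since every local pair has weight at least $k_0$. This property can take the place of the quotient condition.

In this subsection, $L$ is the Laplacian of the whole graph of Section~\ref{subsec:geometry}, with no bins and no deleted edges. Let $\Delta_{\mathrm{loc}}(V)$ be the mean of $V$ over the local $+$ cells minus its mean over the local $-$ cells. We make two further assumptions:
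\begin{enumerate}
\item[(i)] $V_i^\star=\mu_{B_i}$ for fixed vectors $\mu_+,\mu_-$ with $\Delta^\star=\mu_+-\mu_-\ne0$;
\item[(ii)] $K\le\overline K$ for some nonincreasing integrable function $\overline K:[0,\infty)\to[0,\infty)$.
\end{enumerate}
The tangent velocities $\mu_b=\gamma_{b,N}'$ satisfy (i). Gaussian kernels and bounded kernels of compact support satisfy (ii).

\begin{theorem}[Order of the local bias]
\label{thm:full}
Assume \textup{(i)}, \textup{(ii)}, and the hypotheses of Theorem~\ref{thm:connectivity}, with $a$ chosen as there. There are constants $\kappa_1,\kappa_2>0$ such that, with probability tending to one over the sampled cells, simultaneously for all $\rho\ge0$,
\[
\kappa_1\frac{\rho Nh_N}{1+\rho Nh_N}
\le\frac{\|\E[\Delta_{\mathrm{loc}}(\widehat V_\rho)]-\Delta^\star\|_2}{\|\Delta^\star\|_2}
\le\kappa_2\frac{\rho Nh_N}{1+\rho Nh_N}.
\]
\end{theorem}

\begin{proof}
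The argument is given in Appendix~\ref{app:full}.
\end{proof}

Under these assumptions, the local contrast bias tends to zero in probability if and only if $\rho_NNh_N\to0$. If $\liminf_N\rho_NNh_N>0$, Jensen's inequality shows that the mean-square contrast error exceeds a positive constant with probability tending to one. The quantity $Nh_N$ thus plays the role of the quotient conductance on the full graph.

\appendix
\section{Proof of Theorem~\ref{thm:full}}
\label{app:full}

\begin{proof}
Take $N$ so large that every local pair has weight at least $k_0$, and work on the event $Z_+,Z_-\ge1$. Let $\chi$ be the indicator vector of all cells with label $+$, and let $u=(I+\rho L)^{-1}\chi$, so that
\begin{equation}
(1+\rho d_i)u_i=\chi_i+\rho\sum_jw_{ij}u_j.
\label{eq:row}
\end{equation}
At an index where $u$ is smallest, Eq.~\eqref{eq:row} gives $u_i\ge\chi_i$. At an index where $u$ is largest, it gives $u_i\le\chi_i$. Hence $0\le u_i\le1$ for all $i$. This is the standard maximum principle, reflecting the fact that $(I+\rho L)^{-1}$ is a stochastic matrix; see, for example, \cite{chebotarev}.

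Since $L$ annihilates constants, the $i$th row of $\E[\widehat V_\rho]$ is $\mu_-+u_i\Delta^\star$. Writing $\bar u_b$ for the mean of $u$ over the local cells with label $b$, we obtain
\[
\E[\Delta_{\mathrm{loc}}(\widehat V_\rho)]-\Delta^\star=-\eta\Delta^\star,
\qquad \eta=(1-\bar u_+)+\bar u_-.
\]

Let $d_*$ be the largest degree of a local cell, and put
\[
\tau=\frac{\rho k_0Z_+}{1+\rho d_*},\qquad \tau'=\frac{\rho d_*}{1+\rho d_*}.
\]
A local $-$ cell has degree at least $k_0Z_+$, so $\tau\le1$. For such a cell, $\chi_i=0$ and the sum in Eq.~\eqref{eq:row} lies between $k_0Z_+\bar u_+$ and $d_i$. Therefore $\tau\bar u_+\le\bar u_-\le\tau'$. The same upper estimate, applied to $\one-u$ with the labels exchanged, gives $1-\bar u_+\le\tau'$. Consequently,
\begin{equation}
\tau\le(1-\bar u_+)+\tau\bar u_+\le\eta\le2\tau'.
\label{eq:sandwich}
\end{equation}

It remains to estimate $Z_+$ and $d_*$. By Eq.~\eqref{eq:counts}, there is $\alpha>0$ such that $Z_+,Z_-\ge\alpha Nh_N$ with probability tending to one. If $i$ is local, then $\|X_i-X_j\|_2\ge S_j-ah_N$ for every $j$. Hence
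\[
d_*\le\sum_{j=1}^NY_j,\qquad Y_j=\overline K\bigl(\max\{S_j/h_N-a,\,0\}\bigr).
\]
The $Y_j$ are independent, identically distributed, and lie in $[0,\overline K(0)]$. Splitting according to whether $S_j\le s_0$, we see that for large $N$ their common mean is at most
\[
f_{\max}h_N\left(a\overline K(0)+\int_0^\infty\overline K\right)+\overline K(s_0/h_N-a)=O(h_N),
\]
where we used $t\overline K(t)\le\int_0^\infty\overline K$. Their sum thus has mean and variance $O(Nh_N)$. By Chebyshev's inequality, there is $A\ge1$ such that $d_*\le ANh_N$ with probability tending to one.

Neither event depends on $\rho$. On their intersection, Eq.~\eqref{eq:sandwich} with $x=\rho Nh_N$ gives
\[
\frac{k_0\alpha}{A}\,\frac{x}{1+x}
\le\frac{k_0\alpha x}{1+Ax}
\le\eta
\le\frac{2Ax}{1+Ax}
\le2A\,\frac{x}{1+x}.
\]
This is the claim, with $\kappa_1=k_0\alpha/A$ and $\kappa_2=2A$.
\end{proof}

\end{document}
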